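# One Prior is Enough: Matching Specialists Across Graphs and Tasks under Random Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph foundation models such as Wander are trained toward the Bayes-optimal completion predictor of one prior, and are then used on graphs that were not drawn from that prior. We ask whether any prior can justify this. We consider a finite class of graphs whose labels and edges are masked independently at known rates, together with any $k$ specialist models, each with its own task. Mixing the specialists' priors can fail by a constant margin for every mixing weight. We prove that every prior nevertheless has an expansion whose Bayes-optimal predictor competes with *all specialists at once, on every individual graph*. On a task with $N$ facts kept at a fixed rate $\rho$, its log-loss regret per missing fact is at most $(1+o(1))\log k/\sqrt{2\pi\rho(1-\rho)N}$ as $k$ and $N$ grow. For $\log k=o(\sqrt N)$, no predictor, Bayesian or not, can guarantee a better constant. Given a pretraining algorithm, the prior can also be chosen so that the trained model inherits a squared-loss guarantee on every graph, up to a term controlled by its excess risk on the prior. The priors come from a fixed-point argument, and we do not give an efficient sampler.

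## 1 Introduction

Node classification and link prediction both ask for missing parts of a graph. Tichelman et al. (2026) build Wander on this observation. They propose that a graph foundation model should learn one function, the posterior mean $M_p^\star$ of the missing parts under a prior $p$. Their architecture can approximate this function on bounded connected graphs, and in their experiments one checkpoint keeps up with specialized models.

The theory does not explain the last finding. The predictor $M_p^\star$ is optimal for all tasks *on average over $p$*, but test graphs do not come from $p$. Away from the prior, tasks can conflict: the graph family that best explains the edges takes over the posterior, even if it predicts labels badly. Two questions follow. *Is there one prior whose Bayes-optimal predictor matches the specialists on every graph and task? How much does the restriction to one prior cost?*

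**Table 1.** Guarantees obtained by choosing a prior.

| Result | Test data | Tasks per prior | Conclusion |
|---|---|---|---|
| Wald (1950) | arbitrary | one | a Bayes rule dominates one given rule |
| Ryabko (2017) | a class of processes | one | asymptotically minimax cumulative loss |
| Cannella et al. (2026) | i.i.d. Poisson mixtures | one | near-optimal regret |
| Tichelman et al. (2026) | a graph distribution | several | a bound, of either sign, on the effect of mixing |
| **This work** | **every graph in a finite class** | **several** | **regret with the optimal leading constant** |

We answer both questions for finite graph classes under independent masking at known rates.

**(1) One prior for all graphs and tasks.** Mixing priors can have constant regret (Proposition 1). However, any prior can be expanded so that its Bayes-optimal predictor has small regret against $k$ given specialists on every graph (Theorem 2). The guarantee covers log loss, squared loss, accuracy and ranking metrics. The specialists are arbitrary and need not be consistent with one another.

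**(2) The cost of unification.** The leading constant of the log-loss bound is optimal among all predictors (Theorem 5). To first order, therefore, the restriction to one prior costs nothing. At lower order it does cost something. With two tasks and one specialist each, every full-support prior can be forced to have regret of order $N^{-1/2}$ (Theorem 6).

**(3) Composition and pretraining.** The same prior combines a tabular model and a link predictor into a near-optimal node classifier, on any graph distribution for which both are sufficiently accurate (Corollary 3). For every pretraining algorithm, there is also a prior on which small excess squared risk implies good performance on all graphs (Theorem 4).

## 2 Related work

**Priors for foundation models.** Prior-data fitted networks (Müller et al., 2022) have been extended to graphs by GraphPFN (Eremeev et al., 2025), NodePFN (Choi et al., 2026) and Wander. Nagler (2023) and Hülskamp et al. (2026) analyze such networks for a given prior. Bayesian prediction can fail under misspecification (Grünwald and Langford, 2007), and Labarthe (2026) documents this for latent-space graph models.

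**Universal priors.** The closest work in aim is that of Cannella et al. (2026), who construct universal pretraining priors for Poisson empirical Bayes. Like Wald (1950) and Ryabko (2017), they treat one decision problem. Applying a minimax theorem to several tasks in general yields a different prior for each task. To obtain a common prior we use the idea behind Levin's neutral measure (Levin, 1976; Gács, 2005), which also appears in forecast testing (Sandroni, 2003) and defensive forecasting (Vovk et al., 2005). Lemma 8 is a finite version of that idea. Theorem 4 is similar in spirit to the equality of average-case and worst-case complexity under a universal distribution (Li and Vitányi, 1992).

**Information and estimation.** The link between mismatched prediction and the derivative of relative entropy is known for Poisson and binomial channels (Atar and Weissman, 2012; Taborda et al., 2014). Our main estimate, Lemma 7, bounds this derivative *at a single rate*, with the sharp leading constant, for arbitrarily dependent facts. Our lower bounds use secret sharing with random linear codes (Chen et al., 2007).

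## 3 Preliminaries

**Graphs as sets of facts.** Let $F$ be a finite set of possible facts. It contains typed edges, node labels $(v,c)$, and *frame facts*. Frame facts list the nodes, relation types and classes, and give feature values from a finite set. A complete graph is a subset $G\subseteq F$, with one label per node if it is labeled.

We fix any nonempty class $\mathcal G$ of complete graphs, which may mix sizes and schemas. A *prior* is a distribution on $\mathcal G$. A prior that is invariant under relabelings of nodes, relations, features and classes is a prior on isomorphism classes. Logarithms are natural.

**Partial observations.** An observation $O\subseteq G$ keeps each fact $e\in G$ independently with probability $\rho_e\in[0,1]$. Frame facts are always kept. As in Wander, a missing edge looks the same as a non-edge.

A *setting* consists of these rates, a *task* $T\subseteq F$ whose facts share one rate $\rho\in(0,1)$, and a size bound $N\ge1$. It *covers* $G$ if $|G\cap T|\le N$. In a *fixed-rate* setting, $\rho$ is given. In an *interval* setting, $\rho$ is uniform on an interval $I\subseteq(0,1)$ and the other rates are fixed.

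A predictor $M$ receives the rates and the observation $o$, and outputs a vector in $[0,1]^{T\setminus o}$. It may be randomized. The Bayes-optimal predictor is
$$M_p^\star(o)_e=\Pr\nolimits_{G\sim p}[\,e\in G\mid O=o\,],$$
with value $1/2$ if $o$ is impossible under $p$.

**Losses.** We use three kinds of loss. All sums run over $e\in T\setminus o$.

- The *log loss* is $\sum_e(M_e-\mathbf 1_{e\in G}\log M_e)$. For normalized class probabilities, this is the cross-entropy plus the number of masked nodes. For links, it is the Poisson log loss.
- The *squared loss* is $\sum_e(M_e-\mathbf 1_{e\in G})^2$.
- A *decision loss* is $-\sum_e a_e\mathbf 1_{e\in G}$, where $a$ is chosen from a finite set $\mathcal D(o)\subseteq[0,1]^{T\setminus o}$. Examples are accuracy, Hits@10 and reciprocal rank among the unobserved candidates.

Under a decision loss, $M_p^\star$ selects $a$ by a softmax over the scores $\langle a,M_p^\star(o)\rangle$. The temperature is low enough that, for any scores, the expected score is within $\xi(1-\rho)N$ of the maximum. The tolerance $\xi>0$ is arbitrary.

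**Benchmarks and regret.** The risk on one graph is
$$R(M,G)=\mathbb E\left[\frac{\text{loss}}{(1-\rho)N}\right].$$
The expectation is over the mask, the predictor's randomness and, in an interval setting, $\rho$. If $|G\cap T|=N$, this is the loss per expected missing fact.

A *benchmark* $j$ consists of a setting, a loss and a predictor $M_j$, called its *specialist*. The regret of $M$ is
$$\operatorname{Reg}_j(M,G)=R_j(M,G)-R_j(M_j,G).$$

## 4 Learning across graphs and tasks with one prior

This section shows that mixing priors is not sufficient and that a suitable expansion is. Proofs are deferred to Appendix A.

**Mixing priors.** Suppose one family suits node classification and another suits link prediction. There may be no good weight with which to combine them.

**Proposition 1.** *For all large $n$, there are invariant priors $p,r$ and a graph $G$ on $n$ nodes with the following property. Keep labels and edges at rate $1/2$ and use log loss. For every $\lambda\in[0,1]$, the Bayes-optimal predictor of $(1-\lambda)p+\lambda r$ has regret at least $1/144$ on $G$, either against $M_p^\star$ on labels or against $M_r^\star$ on links.*

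**A single prior.** For a fixed-rate setting, put
$$\sigma=\sqrt{\rho(1-\rho)N},\qquad \beta=\mathbb E\,(\operatorname{Bin}(N,\rho)-\rho N)_+ .$$
Then $\beta\le\sigma/2$, and $\beta/\sigma\to1/\sqrt{2\pi}$ as $\sigma\to\infty$. To each setting we attach the increasing concave function
$$
\varepsilon(\kappa)=
\begin{cases}
\dfrac{(\beta+4)\kappa+3\sigma(1+\sqrt\kappa)}{\sigma^2}&\text{for a fixed rate},\\[3mm]
\dfrac{\kappa}{N|I|}&\text{for an interval}.
\end{cases}
$$

**Theorem 2.** *Take any prior $p_0$ on $\mathcal G$, any $\lambda\in(0,1]$ and any $k$ benchmarks, and let $L=\log(4k/\lambda)$. There is a prior $r$ such that $p=(1-\lambda)p_0+\lambda r$ has full support and, for every benchmark $j$ and every graph $G\in\mathcal G$ that it covers,*
$$
\operatorname{Reg}_j(M_p^\star,G)\le
\begin{cases}
\varepsilon_j(L)&\text{for log loss},\\
2\varepsilon_j(L)&\text{for squared loss},\\
\varepsilon_j(L)+2\sqrt{\varepsilon_j(L)}+\xi&\text{for a decision loss}.
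\end{cases}
$$
*If $\mathcal G$, $p_0$ and the list of benchmarks are invariant under relabelings, then $p$ can be chosen invariant.*

The bound does not depend on the size of $\mathcal G$, or on the number of features, classes or candidate edges. For fixed $\lambda$ and $\rho$, and $k,N\to\infty$,
$$\varepsilon(L)=(1+o(1))\,\frac{\log k}{\sqrt{2\pi\rho(1-\rho)N}}.\tag{1}$$

Three choices of benchmarks show the scope of the theorem.

- *Expansion without harm.* Include $M_{p_0}^\star$ as a specialist for each task. The expanded prior is then nearly as good as the original on every covered graph, and it also matches the other specialists.
- *All graph sizes.* Repeat each benchmark with $N$ ranging over powers of two. This multiplies $k$ by $O(\log|F|)$, and each graph receives the bound for its own size up to a constant factor.
- *Finetuning in hindsight.* For one task, list all models describable in $B$ bits. The comparison model may then be selected after seeing the complete graph. For $I=[0.7,0.9]$, the log-loss regret is at most $5(B\log2+\log(4/\lambda))/N$.

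**Composing capabilities.** A single prior can also solve tasks for which no specialist was supplied. Suppose the list contains two log-loss benchmarks with $I=(0,1)$, both covering $\mathcal G$:

1. a *tabular* benchmark, whose task is all labels, with edge rate $0$;
2. a *link* benchmark, whose task is all edges, with label rate $1$.

For a distribution $\nu$ on $\mathcal G$, the total excess loss of these two specialists is
$$\delta_\nu=\sum_{j=1}^2N_j\,\mathbb E_{G\sim\nu}\big[R_j(M_j,G)-R_j(M_\nu^\star,G)\big].$$

**Corollary 3.** *For such a list, let $p$ be the prior of Theorem 2. For every $\nu$ and every setting covering $\mathcal G$, listed or not, the log-loss risks satisfy*
$$\mathbb E_{G\sim\nu}\big[R(M_p^\star,G)-R(M_\nu^\star,G)\big]\le\varepsilon(\delta_\nu+2L).$$

This includes node classification with observed edges, which neither specialist performs.

**Pretrained models.** Theorem 2 concerns the exact Bayes-optimal predictor. A trained network could differ from it on graphs that are rare under $p$. The choice of prior can control this difference too.

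A *pretraining algorithm* is any randomized map from a fixed number of graphs to a predictor $\widehat M$. It may use any architecture and optimizer. Run it on independent samples from $p$, and include this randomness in the risk. For a finite set $\mathcal S$ of fixed-rate settings, its excess squared risk on the prior is
$$\gamma(p)=\sum_{s\in\mathcal S}\mathbb E_{G\sim p}\big[R_s(\widehat M,G)-R_s(M_p^\star,G)\big].$$

**Theorem 4.** *For every pretraining algorithm and every such $\mathcal S$, there is a prior $p=(1-\lambda)p_0+\lambda r$ that satisfies the regret bounds of Theorem 2 and also*
$$\sqrt{R_j(\widehat M,G)}\le\sqrt{R_j(M_j,G)+2\varepsilon_j(L)}+\sqrt{4\gamma(p)/\lambda}$$
*for every squared-loss benchmark $j$ with setting in $\mathcal S$ and every graph $G$ that it covers.*

On this prior, fitting the pretraining distribution well implies zero-shot performance on all covered graphs. The prior depends on the algorithm, and the theorem does not assert that $\gamma(p)$ is small.

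## 5 The cost of unification

The lower bounds use binary node classification on a fully observed graph with distinct node features. All asymptotics are as $N\to\infty$, with $\rho$ or $I$ fixed.

**Optimality among all predictors.** The first bound also applies to ensembles, cross-validation and finetuning on the observed data.

**Theorem 5.** *Let $k\ge2$ be a power of two with $\log k=o(\sqrt N)$. There are $k$ log-loss specialists for one task, with $N$ labels kept at rate $\rho$, such that every predictor $M$ satisfies*
$$\max_{j,G}\operatorname{Reg}_j(M,G)\ge(1-o(1))\,\frac{\log k}{\sqrt{2\pi\rho(1-\rho)N}}.$$
*In an interval setting with $\log k=o(N)$, the same holds with the bound $(1-o(1))\log k/(N|I|)$.*

Together with (1), this determines the worst-case regret to first order as $k\to\infty$, and a single prior attains it. Averaging over an interval of rates changes the optimal order from $N^{-1/2}$ to $N^{-1}$.

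**Interference between tasks.** If each task has one specialist, calling the appropriate one gives zero regret. A single prior cannot always do as well.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for each $\rho$ and all large $N$. There are two disjoint tasks, each with $N$ labels kept at rate $\rho$ and one log-loss specialist, such that every full-support prior $p$ satisfies*
$$\max_{j,G}\operatorname{Reg}_j(M_p^\star,G)\ge\frac{c}{\sqrt{\rho(1-\rho)N}}.$$

Theorem 2 with $k=2$ matches this order. Tichelman et al. (2026) observe that tasks do not conflict at the Bayes level on graphs drawn from the prior. On individual graphs they can conflict, and for two such tasks the worst-case cost is $\Theta(N^{-1/2})$.

## 6 Conclusion

For finite graph classes under independent masking at known rates, Bayesian completion under one prior is a statistically sufficient target for a graph foundation model. A suitable prior competes with any finite list of specialists on every graph, and its log-loss regret has the optimal leading constant. Mixing graph families need not achieve this. Our construction instead reweights the prior toward graphs on which its own predictor loses to a specialist.

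The construction establishes existence only. Finding efficiently samplable priors for useful classes of specialists remains open. Other open directions are unknown or dependent masking, continuous features, and the optimal rate for decision losses.

## References

- R. Atar and T. Weissman. Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inf. Theory*, 2012.
- N. Cannella, A. Teh, Y. Han and Y. Polyanskiy. Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136, 2026.
- H. Chen, R. Cramer, S. Goldwasser, R. de Haan and V. Vaikuntanathan. Secure computation from random error correcting codes. *EUROCRYPT*, 2007.
- J. Choi, J. Kim, W. Kang and N. Park. Learning posterior predictive distributions for node classification from synthetic graph priors. arXiv:2604.19028, 2026.
- D. Eremeev et al. GraphPFN: a prior-data fitted graph foundation model. 2025.
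- P. Gács. Uniform test of algorithmic randomness over a general space. *Theoret. Comput. Sci.*, 2005.
- P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 2007.
- M. Hülskamp, J. Kobialka, E. Sommer, T. Nagler and D. Rügamer. How well do prior-data fitted networks amortize Bayesian inference? arXiv:2610.13764, 2026.
- A. Labarthe. Bayesian latent space models for graphs are misspecified. arXiv:2605.18927, 2026.
- L. Levin. Uniform tests of randomness. *Soviet Math. Dokl.*, 1976.
- M. Li and P. Vitányi. Average case complexity under the universal distribution equals worst-case complexity. *Inf. Process. Lett.*, 1992.
- S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka and F. Hutter. Transformers can do Bayesian inference. *ICLR*, 2022.
- T. Nagler. Statistical foundations of prior-data fitted networks. *ICML*, 2023.
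- D. Ryabko. Universality of Bayesian mixture predictors. *ALT*, 2017.
- A. Sandroni. The reproducible properties of correct forecasts. *Int. J. Game Theory*, 2003.
- C. Taborda, D. Guo and F. Pérez-Cruz. Information-estimation relationships over binomial and negative binomial models. *IEEE Trans. Inf. Theory*, 2014.
- L. Tichelman, X. Huang, J. Kim and İ. İ. Ceylan. To learn is to wander: learning across graphs and tasks with random walks. arXiv:2610.06694, 2026.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- A. Wald. *Statistical Decision Functions*. Wiley, 1950.

## A Theoretical analysis

Write $D(a\|b)=a\log(a/b)-a+b$. For $a,b\in[0,1]$,
$$D(a\|b)\ge\tfrac12(a-b)^2,\qquad D(a\|b)\ge(\sqrt a-\sqrt b)^2.\tag{2}$$
The first inequality follows from $\partial_a^2D=1/a\ge1$. The second follows from $\log x\le x-1$ at $x=\sqrt{b/a}$.

If $G\sim\mu$, then $M_\mu^\star$ minimizes both the expected log loss and the expected squared loss. Given $o$, and with $a=M_\mu^\star(o)$, another prediction $b$ has excess loss $\sum_eD(a_e\|b_e)$ and $\sum_e(a_e-b_e)^2$, respectively.

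### A.1 Mixing priors

*Proof of Proposition 1.* Use simple graphs and two classes. Under $p$, edges are independent with probability $1/2$, and all nodes share one uniformly random class. Under $r$, the graph is complete and the labels are independent and uniform. Let $G$ be the complete graph with constant labels. The size bounds are $n$ for labels and $\binom n2$ for links.

Let $\alpha(o)$ be the posterior weight of $r$. The mixture predicts $(1-\alpha)M_p^\star+\alpha M_r^\star$.

A missing edge receives probability $1/3$ under $p$ and $1$ under $r$. If $\alpha<1/2$, the mixture loses at least $1/18$ per missing edge against $M_r^\star$, by (2).

Once one label is observed, the true class of a masked node receives probability $1$ under $p$ and $1/2$ under $r$. If $\alpha\ge1/2$, the mixture loses at least $1/4$ per masked node against $M_p^\star$. On both tasks, the excess loss is nonnegative for every observation.

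For large $n$, with probability at least $1/2$, some label is observed and at least a quarter of each task's facts are missing. Hence, with probability at least $1/4$, this event occurs together with one particular case for $\alpha$. The corresponding regret is at least $\frac14\cdot\frac14\cdot\frac1{18}\cdot2=\frac1{144}$. ∎

### A.2 Robustness of the Bayes-optimal predictor

The next lemma bounds the cost of using the wrong prior.

**Lemma 7.** *Fix a setting. Let $p$ have full support, let $\mu$ be supported on covered graphs, and put $\kappa=\mathrm{KL}(\mu\|p)$. Then, for log loss,*
$$X(\mu):=\mathbb E_{G\sim\mu}\big[R(M_p^\star,G)-R(M_\mu^\star,G)\big]\le\varepsilon(\kappa).$$

*Proof.* We may assume $\kappa>0$. First fix $\rho$. Let $P(o\mid G)$ be the law of the observation, and let $Z_p(o)=\sum_Gp(G)P(o\mid G)$. Put
$$m=|G\cap T|,\qquad s=|O\cap T|,\qquad \widehat m(o)=\mathbb E_p[m\mid O=o],\qquad \Lambda(o)=\log\frac{Z_\mu(o)}{Z_p(o)}.$$
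Expectations without a subscript are under $G\sim\mu$.

*Step 1: an identity.* For $e\in T\setminus o$,
$$P(o+e\mid G)=\frac{\rho}{1-\rho}\,P(o\mid G)\,\mathbf 1_{e\in G}.\tag{3}$$
Hence $M_p^\star(o)_e=\frac{1-\rho}{\rho}Z_p(o+e)/Z_p(o)$, and likewise for $\mu$. Also, $\sum_eM_p^\star(O)_e=\widehat m(O)-s$. It follows that
$$(1-\rho)N\,X(\mu)=\mathbb E\sum_{e\in(G\cap T)\setminus O}\big(\Lambda(O+e)-\Lambda(O)\big)+\mathbb E[\widehat m(O)-m].$$
By (3), the terms $\Lambda(O+e)$ contribute $\frac{1-\rho}{\rho}\mathbb E[s\Lambda(O)]$. The sum has $m-s$ terms, and $\mathbb Es=\rho\,\mathbb Em$. Multiplying by $\rho$ gives
$$\sigma^2X(\mu)=\mathbb E\big[(s-\rho m)\Lambda(O)\big]+\mathbb E\big[\rho\,\widehat m(O)-s\big].\tag{4}$$

*Step 2: the first term.* Let $U=s-\rho m$ and $\Lambda^*=\log(\mu(G)/p(G))$. Each variable $Y\in\{-\Lambda^*,\,-\Lambda,\,\Lambda-\Lambda^*\}$ satisfies $\mathbb Ee^Y\le1$. This is immediate for the first two. For the third,
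$$\mathbb Ee^{\Lambda-\Lambda^*}\le\sum_{G,o}p(G)P(o\mid G)\frac{Z_\mu(o)}{Z_p(o)}=1.$$
Thus $\Pr[Y>t]\le e^{-t}$, so $\mathbb EY_+\le1$ and $\mathbb EY_+^2\le2$. In particular, $\mathbb E\Lambda^*_+\le\kappa+1$.

Writing $x_-=(-x)_+$, we have pointwise
$$U\Lambda\le U_+\Lambda^*_++U_+(\Lambda-\Lambda^*)_++U_-\Lambda_-.$$
Given $G$, the variable $U$ is a centered binomial with at most $N$ trials. So $\mathbb EU^2\le\sigma^2$, and $\mathbb E[U_+\mid G]\le\beta$ by Jensen's inequality.

Since $\Lambda^*$ depends only on $G$, the first product has mean at most $\beta(\kappa+1)$. By Cauchy–Schwarz, the other two have total mean at most $\sqrt2(\|U_+\|_2+\|U_-\|_2)\le2\sigma$. Therefore
$$\mathbb E[U\Lambda]\le\beta(\kappa+1)+2\sigma.\tag{5}$$

*Step 3: the second term.* Here we must allow for graphs under $p$ that have more than $N$ facts. Let $v=1-\rho$ and $0<\eta\le1/2$, and set
$$W(O)=\eta\big(\rho\,\widehat m(O)-s\big)-2v\eta^2s.$$
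Conditional Jensen's inequality and the independence of the mask give
$$\mathbb E_pe^W\le\mathbb E_pe^{\eta(\rho m-s)-2v\eta^2s}=\mathbb E_p\Big[\big(ve^{\eta\rho}+\rho e^{-v\eta(1+2\eta)}\big)^m\Big].$$
We have $e^x\le1+x+x^2$ on $[0,1]$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Since $1+2\eta\le2$, the base of the power is at most
$$1+\rho v\eta^2(\rho-2+2v)=1-\rho^2v\eta^2\le1.$$
So $\mathbb E_pe^W\le1$. The Donsker–Varadhan inequality and data processing now give
$$\mathbb EW\le\mathrm{KL}(Z_\mu\|Z_p)+\log\mathbb E_pe^W\le\kappa.$$
Since $\mathbb Es\le\rho N$, choosing $\eta=\min\{1/2,\sqrt{\kappa/2}/\sigma\}$ yields
$$\mathbb E[\rho\,\widehat m(O)-s]\le\kappa/\eta+2\eta\sigma^2\le2\sigma\sqrt{2\kappa}+4\kappa.\tag{6}$$
Equations (4)–(6) and $\beta\le\sigma/2$ prove the fixed-rate case.

*Step 4: intervals.* Let $\psi(\rho)=\mathrm{KL}(Z_\mu\|Z_p)$, which lies in $[0,\kappa]$. It is continuous on $[0,1]$, because $Z_\mu/Z_p$ is bounded. For $0<\rho<1$,
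$$\partial_\rho\log P(o\mid G)=\frac{s-\rho m}{\rho(1-\rho)}.$$
Differentiating the finite sum that defines $\psi$ shows that $\rho(1-\rho)\psi'(\rho)$ equals the right side of (4). So the excess risk at rate $\rho$ is $\psi'(\rho)/N$. Averaging over $I$ gives
$$X(\mu)=\frac{\psi(\sup I)-\psi(\inf I)}{N|I|}\le\frac{\kappa}{N|I|}.\tag{7}$$
∎

### A.3 Construction of the prior

Let $u$ be uniform on $\mathcal G$, and define
$$\mathcal P=\Big\{(1-\lambda)p_0+\tfrac\lambda2u+\tfrac\lambda2q\;:\;q\text{ a prior}\Big\}.$$
This set is compact and convex. Its members give every graph probability at least $\lambda/(2|\mathcal G|)$. A *test* is a function $\tau:\mathcal P\times\mathcal G\to[0,\infty)$ that is continuous in $p$ and satisfies $\mathbb E_{G\sim p}\tau(p,G)\le1$ for all $p\in\mathcal P$.

**Lemma 8.** *For every test $\tau$, some $p\in\mathcal P$ satisfies $\tau(p,G)\le2/\lambda$ for all $G$.*

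*Proof.* Define the prior
$$q_p(G)=p(G)\big(\tau(p,G)+1-\mathbb E_{H\sim p}\tau(p,H)\big).$$
The map $p\mapsto(1-\lambda)p_0+\frac\lambda2u+\frac\lambda2q_p$ is continuous from $\mathcal P$ to itself. By Brouwer's theorem, it has a fixed point. At this point, $p(G)\ge\frac\lambda2p(G)\tau(p,G)$ and $p(G)>0$. ∎

*Proof of Theorem 2.* Let $g_j$ be $\varepsilon_j$, $2\varepsilon_j$ or $\varepsilon_j+2\sqrt{\varepsilon_j}+\xi$, according to the loss of benchmark $j$. Each $g_j$ is concave, and $g_j'(L)>0$.

*Step 1: average regret.* For $p\in\mathcal P$ and $\mu$ supported on covered graphs, we claim that
$$\mathbb E_\mu\operatorname{Reg}_j(M_p^\star,G)\le g_j(\mathrm{KL}(\mu\|p)).\tag{8}$$
For log loss and squared loss, the specialist is no better on average than $M_\mu^\star$. The left side is then at most $X(\mu)$ and $2X(\mu)$, respectively, using (2).

For a decision loss, let $a'$ and $a$ be the mean decisions of the specialist and of $M_p^\star$ at $o$. The conditional excess loss is
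$$\langle a'-a,M_\mu^\star\rangle\le\xi(1-\rho)N+\|M_\mu^\star-M_p^\star\|_1.$$
By (2), $|x-y|\le D(x\|y)+2\sqrt{xD(x\|y)}$. At each rate, $\sum_eM_\mu^\star(O)_e$ has mean at most $(1-\rho)N$. After normalization, Cauchy–Schwarz bounds the mean regret by $\xi+X(\mu)+2\sqrt{X(\mu)}$. Lemma 7 gives (8) in all three cases.

*Step 2: continuity.* At a fixed rate, $R_j(M_p^\star,G)$ is finite and continuous on $\mathcal P$. For intervals we use dominated convergence, with constants independent of $p\in\mathcal P$ and $\rho$.

The factor $\rho^s$ cancels from the posterior, so the true graph has posterior probability at least $c(1-\rho)^{|F|}$. Some fact of $G\cap T$ is missing with probability at most $|F|(1-\rho)$. When none is missing, every entry of $M_p^\star(O)$ is at most $C(1-\rho)$. Hence the risk at rate $\rho$ is bounded in absolute value by the integrable function $C'(1+\log\frac1{1-\rho})$.

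*Step 3: tests.* For covered $G$, define
$$\tau_j(p,G)=\exp\left(L+\frac{\operatorname{Reg}_j(M_p^\star,G)-g_j(L)}{g_j'(L)}\right).$$
Set $\tau_j=0$ if $G$ is not covered or the specialist has infinite risk on $G$. By Step 2, $\tau_j$ is continuous in $p$.

Let $z=\mathbb E_p\tau_j$, and suppose $z>0$. Put $\mu=p\tau_j/z$ and $\kappa=\mathrm{KL}(\mu\|p)$. By (8) and concavity,
$$\kappa+\log z=\mathbb E_\mu\log\tau_j\le L+\frac{g_j(\kappa)-g_j(L)}{g_j'(L)}\le\kappa.$$
Thus $z\le1$, and $\tau_j$ is a test.

*Step 4: one prior.* Apply Lemma 8 to $\tau=\frac1{2k}\sum_j\tau_j$. The resulting prior satisfies $\tau_j(p,G)\le4k/\lambda=e^L$ for all $j$ and $G$. On covered graphs, this says that $\operatorname{Reg}_j(M_p^\star,G)\le g_j(L)$.

Under the invariance assumptions, a relabeling permutes the benchmarks. Therefore $\tau(p,\cdot)$ is invariant whenever $p$ is. The map in Lemma 8 then preserves the invariant members of $\mathcal P$. These form a nonempty compact convex set, so they include a fixed point. ∎

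### A.4 Composition and pretraining

*Proof of Corollary 3.* For $j=1,2$, Theorem 2 gives $N_j\operatorname{Reg}_j(M_p^\star,G)\le L$ on every graph. Hence
$$N_1X_1(\nu)+N_2X_2(\nu)\le\delta_\nu+2L.$$

By (7), the first summand is the increase in relative entropy when all labels are added to the frame. The second is the further increase when all edges are added. By the chain rule, their sum is
$$\mathbb E_{f\sim\nu}\,\mathrm{KL}\big(\nu(\cdot\mid f)\,\|\,p(\cdot\mid f)\big),$$
where $f$ denotes the frame.

The frame is always observed, so conditioning on it does not change either predictor. Apply Lemma 7 within each frame, and average using the concavity of $\varepsilon$. ∎

*Proof of Theorem 4.* Define
$$d(p,G)=\sum_{s\in\mathcal S}\frac{\mathbb E\,\|\widehat M(O)-M_p^\star(O)\|_2^2}{(1-\rho_s)N_s},$$
where $O$ is an observation of $G$ in setting $s$ and $\widehat M$ is trained on $p$. The probability of each training sample is a polynomial in $p$, so $d$ is continuous on $\mathcal P$. The formula for excess squared loss gives $\mathbb E_{G\sim p}d(p,G)=\gamma(p)$.

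For $\zeta>0$, apply Lemma 8 to the test
$$\frac1{2k}\sum_j\tau_j(p,G)+\frac{d(p,G)}{2(\gamma(p)+\zeta)}.$$
The resulting prior satisfies the regret bounds of Theorem 2. It also satisfies $d(p,G)\le4(\gamma(p)+\zeta)/\lambda$ for all $G$.

Let $\zeta\to0$ and pass to a convergent subsequence in $\mathcal P$. By continuity, the limit keeps the regret bounds and satisfies $d(p,G)\le4\gamma(p)/\lambda$. Minkowski's inequality gives
$$\sqrt{R_j(\widehat M,G)}\le\sqrt{R_j(M_p^\star,G)}+\sqrt{d(p,G)},$$
and the claim follows. ∎

### A.5 Lower bounds

Identify the labeling of the fixed graph with a binary vector $x$. For each node $i$, choose $(a_i,c_i)\in\mathbb F_2^K\times\mathbb F_2^b$ independently and uniformly. For $j\in\mathbb F_2^b$, let $\mu_j$ be the law of
$$x_i=z_0+\langle a_i,z\rangle+\langle c_i,j\rangle,$$
where $(z_0,z)$ is uniform in $\mathbb F_2^{K+1}$. Let $\mu$ be the average of the $\mu_j$. The specialists are $M_j=M_{\mu_j}^\star$. The idea is that the labels reveal almost nothing about $j$ until about $K$ of them are seen, and then reveal it quickly.

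Let $h_d(s)$ be the probability that a uniform point of $\mathbb F_2^d$ lies outside the affine hull of $s$ independent uniform points. Then
$$1-2^{s-1-d}\le h_d(s)\le2^{d+1-s},\qquad\sum_{s\ge0}h_d(s)=d+1.\tag{9}$$
The lower bound holds because the hull has at most $2^{s-1}$ points. A union bound over affine hyperplanes shows that the hull is proper with probability at most $2^{d+1-s}$, which gives the upper bound. The sum counts the increases of the affine rank.

*Proof of Theorem 5.* Take $k=2^b$ and $K=\lfloor\rho N\rfloor$. In the interval case, use the midpoint of $I$ in the definition of $K$.

Average the regret of $M$ over uniform $j$ and $G\sim\mu_j$. Since $M$ is no better than $M_\mu^\star$ under $\mu$, this average is at least
$$\mathbb E_{i,S}\big[H(x_i\mid x_S)-H(x_i\mid x_S,j)\big].\tag{10}$$
Here $H$ is Shannon entropy, $i$ is a uniform node, and $S$ contains each other node independently with probability $\rho$.

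The first entropy is $\log2$ if $(a_i,c_i)$ lies outside the affine hull of the points indexed by $S$, and is zero otherwise. The second is described in the same way by the points $a_i$. Averaged over the choice of points, (10) equals
$$\log2\sum_sw(s)\big(h_{K+b}(s)-h_K(s)\big),$$
where $w$ is the law of $|S|$.

The differences are nonnegative by projection, and they sum to $b$ by (9). Let $t=\lceil N^{1/4}\rceil$. By (9) again, the differences outside the window $K-t<s<K+b+t$ sum to at most $5\cdot2^{-t}$.

At a fixed rate, the window has length $o(\sigma)$. The local limit theorem gives $w(s)=(1+o(1))/(\sqrt{2\pi}\,\sigma)$ throughout it. In the interval case, the window has length $o(N)$, and throughout it
$$w(s)=\frac{\Pr[\operatorname{Beta}(s+1,N-s)\in I]}{N|I|}=\frac{1-o(1)}{N|I|}.$$

In both cases, some choice of points makes (10) at least the claimed bound. This choice does not depend on $M$. ∎

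*Proof of Theorem 6.* Use two groups $V_0,V_1$ of $N$ nodes each, and take $b=1$. Task $j\in\{0,1\}$ consists of the labels in $V_j$, with specialist $M_j$. Put
$$n_0=\lfloor\rho N\rfloor,\qquad t=\lfloor\sigma\rfloor,\qquad K=2n_0-t.$$

Choose $s_0,s_1$ independently and uniformly from $\{n_0+1,\dots,n_0+t\}$. Let $S$ be a uniform set with $s_j$ nodes in $V_j$. Obtain $S_j$ from $S$ by removing $4t$ uniformly chosen nodes of $S\cap V_j$. Call the outcome *good* if both of the following hold:

- the points $(a_i,c_i)$ with $i\in S$ affinely span $\mathbb F_2^{K+1}$;
- for each $j$, the points $a_i$ with $i\in S_j$ are affinely independent.

We have $|S|\ge K+t+2$ and $|S_j|\le K-t$. The estimates used for (9) bound the failure probability by $2^{-t}+2\cdot2^{-t-1}\le1/2$. Fix points for which the outcome is good with probability at least $1/2$.

Now let $p$ be any full-support prior. For a node set $A$, let $\Psi_j(A)$ be the relative entropy of the law of $x_A$ under $\mu_j$ with respect to its law under $p$. Define $\Psi(A)$ in the same way for $\mu$. These functions are nondecreasing in $A$, so
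$$\Delta=\sum_{j=0}^1\big(\Psi_j(S)-\Psi_j(S_j)\big)\ge0.$$

On a good outcome, the laws of $x_S$ under $\mu_0$ and $\mu_1$ have disjoint supports. Hence
$$\Psi_0(S)+\Psi_1(S)=2\Psi(S)+2\log2.$$
Also, $x_{S_j}$ is uniform under both laws, so $\Psi_j(S_j)=\Psi(S_j)\le\Psi(S)$. Thus $\Delta\ge2\log2$ on good outcomes, and $\mathbb E\Delta\ge\log2$.

For counts $(u_0,u_1)$, let $\iota_j(u_0,u_1)\ge0$ be the mean increase of $\Psi_j$ when a uniform new node of $V_j$ is added to a uniform set with these counts. Expand $t^2\,\mathbb E\Delta$ into such increments. Each increment occurs at most $t$ times. Therefore the distinct increments that occur sum to at least $t\log2$. For large $N$, all their counts lie within $6\sigma$ of $\rho N$.

By the chain rule, $\mathbb E_{\mu_j}\operatorname{Reg}_j(M_p^\star,G)$ is the mean of $\iota_j$ under independent counts $u_j\sim\operatorname{Bin}(N-1,\rho)$ and $u_{1-j}\sim\operatorname{Bin}(N,\rho)$. By the local limit theorem, each increment above has weight at least $c_0/\sigma^2$, for an absolute constant $c_0>0$. Consequently,
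$$\sum_{j=0}^1\mathbb E_{\mu_j}\operatorname{Reg}_j(M_p^\star,G)\ge\frac{c_0\,t\log2}{\sigma^2}\ge\frac{c_0\log2}{2\sigma}.$$
Some task and graph attain at least half of this bound. ∎
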